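# THE PRICE OF VALIDITY CONTRACTS FOR VERIFIED TASK SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier returns a finite union of intervals on which a controller is safe, and a scalar Gaussian estimate with known variance must certify that the true parameter lies in that union. At risk δ, each safe parameter has a largest attainable acceptance probability, but different components call for different rules. We ask how much risk one rule needs to attain all these probabilities together. For a fixed set and δ < 1/2, the worst-case answer is exactly 2δ, whatever the number, widths and spacing of the components. At most one centered interval per component suffices. We then allow the set to change and the rule to randomize. With L = log(1/δ) and δ → 0, choosing the set after the measurement raises the required risk to (1+o(1))δL. Refining it indefinitely, independently of the measurement and without withdrawing certificates, requires (4/e+o(1))δL/log L. We find the leading term for every number J of refinements. A union bound over refinements is asymptotically optimal exactly when J = o(L/log L).

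## 1 INTRODUCTION

A safe set with several components poses several testing problems on one observation. Each component has a classical optimal test. These tests cannot simply be combined, because their errors accumulate at unsafe parameters. For a long row of narrow components, their union accepts almost every time, even in the gaps.

Anonymous (2027) handle this coupling by choosing a prior on the safe set and optimizing the acceptance intervals for it. They observe that the result need not be best at each parameter. They also distinguish three situations. The verified set may be fixed in advance, refined after an abstention, or chosen after the measurement. For refinement they propose dividing the risk budget among stages, and for free choice they use a shared confidence interval. This leaves open how much of the resulting loss is unavoidable.

We measure all three situations against one benchmark: the best power that any fixed-set rule with risk δ can have at each safe parameter. The *price* of a situation is the factor by which the risk must grow before one procedure reaches this benchmark everywhere.

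For a fixed set the price is two. This is the familiar cost of replacing a one-sided test by a two-sided test, and no arrangement of components costs more. In particular, no prior is needed: one rule with risk δ is at least as powerful, at every safe parameter, as every rule with risk δ/2.

Adaptivity has a price that grows as δ decreases. For J refinements it follows the union bound 2J until J is of order L/log L, and then saturates. For free choice of the set it is asymptotic to L.

**Scope.** The estimate is scalar and Gaussian, with known variance, and the verified sets are assumed sound. Prices are worst cases over sets. The fixed-set price is exact for every δ < 1/2. The other two prices are sharp as δ → 0, and their constructions use randomization. All results are proved, and there are no experiments.

## 2 THE POWER ENVELOPE AND THREE VALIDITY CONTRACTS

Rescale so that $Y\sim N(\theta,1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Fix $0<\delta<1/2$ and put

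$$z=\Phi^{-1}(1-\delta),\qquad L=\log(1/\delta).$$

We use $\delta\le\phi(z)/z$, and $z^2\sim2L$ as $\delta\to0$.

A *verified set* $S$ is a finite union of disjoint bounded open intervals, called components. Closed intervals with positive gaps, as in Anonymous (2027), give the same results (Appendix A.4). A *rule* is a measurable $f:\mathbb R\to[0,1]$. It certifies when $U\le f(Y)$, where $U$ is an independent uniform variable. Write $p_f(\theta)=\mathbb E_\theta f(Y)$. The rule is *valid at level* $\alpha$ for $S$ if $p_f\le\alpha$ outside $S$.

The benchmark is the power envelope

$$\beta_S(\theta)=\sup\{p_f(\theta):f\text{ is valid at level }\delta\text{ for }S\},\qquad\theta\in S.\tag{1}$$

A rule *matches* $S$ if $p_f\ge\beta_S$ throughout $S$.

The envelope has a classical description. For $I=(m-a,m+a)$, define $h(a)>0$ by $\mathbb P_a\{|Y|\le h(a)\}=\delta$, and set

$$A_I=[m-h(a),m+h(a)],\qquad q_I(\theta)=\mathbb P_\theta\{Y\in A_I\}.\tag{2}$$

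This is the uniformly most powerful equivalence test for $I$ (Lehmann & Romano, 2005, Section 3.7). On each component $I$ of $S$, we have $\beta_S=q_I$.

We consider three contracts at level $\alpha$.

**Fixed set.** For each $S$, supply a rule that matches $S$ and is valid at level $\alpha$ for $S$.

**Refinement with $J$ stages.** A verifier reveals $S_1\subseteq S_2\subseteq\dots\subseteq S_J$, a sequence that does not depend on $(Y,U)$. At stage $j$, using only $S_1,\dots,S_j$, supply a rule $f_j$ that matches $S_j$ and is valid at level $\alpha$ for $S_j$. Certificates cannot be withdrawn, so $f_1\le f_2\le\cdots$. We allow $J=\infty$. At a parameter outside every $S_j$, the probability of ever certifying is then at most $\alpha$, whenever the user stops.

**Selection.** Supply a matching rule $f_S$ for every $S$. For every $\theta$ and every finite family $S_1,\dots,S_n$ of sets omitting $\theta$, require

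$$\mathbb E_\theta\max_{i\le n}f_{S_i}(Y)\le\alpha.\tag{3}$$

This protects a user who picks the task or the inner set after measuring.

The *price* of a contract is the infimum of $\alpha/\delta$ over the levels at which it can be met. Denote the prices by $C_1(\delta)$, $C_J(\delta)$ and $C_{\rm sel}(\delta)$. Repeating the last set, and taking running maxima of rules, shows that $C_1\le C_J\le C_\infty\le C_{\rm sel}$.

Table 1: The price of each contract. The last three rows are leading terms as δ → 0.

| Contract | Price | Result |
|---|---|---|
| Fixed set | exactly $2$ | Theorem 1 |
| $J$ refinements | $2J\,\psi\big(2L/(J\log L)\big)$, with $\psi$ in (6) | Theorem 3 |
| Unlimited refinement | $(4/e)\,L/\log L$ | Theorem 3 |
| Selection | $L$ | Theorem 2 |

## 3 ALLOCATING ACCEPTANCE WITHOUT A PRIOR

**Theorem 1 (A factor of two for every fixed set).** *Let $0<\delta<1/2$, and let $S$ have components with midpoints $m_i$ and halfwidths $a_i$, $1\le i\le K$. There are $t_1,\dots,t_K\in[0,1]$ such that accepting on*

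$$A=\bigcup_{i:\,t_i>0}\,[\,m_i-t_ih(a_i),\;m_i+t_ih(a_i)\,]\tag{4}$$

*matches $S$ and is valid at level $2\delta$. No level below $2\delta$ suffices for all two-component sets, even with randomization. Hence $C_1(\delta)=2$.*

**Why two suffices.** Each component receives some power from the intervals of the others. Let it open its own interval just far enough to reach its envelope. A fixed-point argument makes these choices consistent. Every component with a nonempty interval then has a parameter at which the total power equals its envelope.

Now take an unsafe parameter and the nearest such component on its left. At that component's point of equality, all intervals on the left together have no more power than its own optimal test. A single sign change carries this inequality to the unsafe parameter. The whole left side therefore contributes at most δ, and so does the right side. Appendix A contains the proof.

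### 3.1 WHAT THE THEOREM GIVES AT THE ORIGINAL BUDGET

Apply Theorem 1 with δ/2 in place of δ. The resulting rule has risk at most δ and dominates every level-δ/2 rule throughout $S$. Halving a level-δ rule produces a level-δ/2 rule, so its power is also at least $\beta_S/2$ everywhere on $S$. It thus earns at least half the optimal average power under every prior on $S$ at once.

The intervals in (4) are centered, like those of Anonymous (2027), but need not keep their margin of one standard error. This is unavoidable, since a rule with a fixed positive margin never accepts when $S$ is a sufficiently short interval. The theorem is an existence result, and we make no claim about the time needed to find the $t_i$.

## 4 FROM A FIXED SET TO ADAPTIVE VERIFICATION

### 4.1 CHOOSING THE SET AFTER THE MEASUREMENT

A confidence interval of fixed positive length cannot fit inside a short component. A random length removes this obstacle. For $z\ge1$, let $R$ be independent of $Y$, with distribution function

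$$g_1(x)=\frac{\delta(1+x)}{2\phi(x)}\quad(0\le x<z),\qquad g_1(x)=1\quad(x\ge z).\tag{5}$$

**Theorem 2 (The price of selection).** *If $z\ge1$, certifying when $(Y-R,Y+R)\subseteq S$ meets the selection contract at level $\delta(z^2/2+z+2)$. As $\delta\to0$, this is optimal to first order:*

$$C_{\rm sel}(\delta)=(1+o(1))\,L.$$

**Where the logarithm comes from.** The optimal test for a component of halfwidth $a<z-1$ accepts near its midpoint, at distance $a$ from an unsafe endpoint. Tests whose values of $a^2/2$ differ by a large constant can reuse little of each other's acceptance. A shared rule must pay for the whole range of $a^2/2$, whose length is about $L$. Appendix B proves both bounds.

At δ = 0.05, the explicit bound gives $C_J\le C_{\rm sel}<5$ for every $J$.

### 4.2 REFINING THE SET WITHOUT WITHDRAWING CERTIFICATES

Taking the union of the rules from Theorem 1 over the stages gives $C_J\le2J$. The correction to this bound is described by

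$$\psi(\rho)=\max_{\tau\ge0}e^{-\tau}(1-e^{-\tau\rho})=\frac{\rho}{(1+\rho)^{1+1/\rho}},\qquad\rho>0.\tag{6}$$

This function increases from 0 to 1, and $\psi(\rho)\sim\rho/e$ near zero.

**Theorem 3 (The price of refinement).** *As $\delta\to0$, uniformly over integers $J\ge1$,*

$$C_J(\delta)=(1+o(1))\;2J\,\psi\!\left(\frac{2L}{J\log L}\right).\tag{7}$$

*Moreover,*

$$C_\infty(\delta)=\Big(\frac4e+o(1)\Big)\frac L{\log L}.$$

*In particular, for $J=J(\delta)$, the ratio $C_J(\delta)/(2J)$ tends to one if and only if $J=o(L/\log L)$.*

**Why refinement is cheaper than selection.** Suppose a component grows at one end while the other end stays fixed. Risk accumulates at the fixed end, whereas each position of the moving end is soon left behind. It pays to shift new acceptance toward the moving end. That end can absorb a likelihood ratio of almost $L$, which permits a shift of about $\log L$ in the log-likelihood ratio. The maximum in (6) then gives the acceptance that must still be added to serve parameters near the fixed end.

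In general both ends move and components merge. Appendix C assigns the two roles online, so that no point is overcharged. Its lower bound uses two components growing away from one unsafe point, and holds even if their growth is announced in advance.

The leading terms involve $\log\log(1/\delta)$, so (7) should not be read as a numerical approximation at δ = 0.05.

## 5 RELATED WORK AND CONTRIBUTION BOUNDARIES

**Verified task sets.** The certification problem, the centered-interval rules and the distinction between the contracts come from Anonymous (2027). Their theorems compute the risk of rules with a margin and optimize within that class. They also give the union bound for refinement. We compare with all valid rules and prove lower bounds for each contract.

**Equivalence tests and power envelopes.** Testing for one interval is classical (Schuirmann, 1987; Berger & Hsu, 1996; Romano, 2005), as are sign-change arguments (Karlin, 1968). Most stringent tests minimize the largest gap to the envelope (Snijders, 1979), and Elliott et al. (2015) compute nearly optimal tests for a chosen weighting of alternatives. We know of no earlier bound that is pointwise and uniform over all unions of intervals. The proof of Theorem 1 adapts an idea from potential theory: a potential on the line is controlled by its values at the nearest points of the support on either side (Ugaheri, 1950).

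**Changing the hypothesis after observing data.** Simultaneous tests are closely tied to confidence sets (Gabriel, 1969), and optimal tests of nested interval hypotheses can be incoherent (Schervish, 1996). The closest recent work is Koobs & Koning (2026). They obtain data-dependent equivalence margins by inverting monotone families of tests and e-values, and derive optimal e-values for a given pair of margins. Theorems 2 and 3 address a different quantity, the least risk at which adaptive procedures retain fixed-set optimal power. Concentric intervals have nested optimal tests and incur no such cost.

**The benchmark.** Matching the envelope on very short components can require certifying when the observation lies outside $S$. For example, the interval in Theorem 2 is empty with probability $\delta\sqrt{\pi/2}$. Perlman & Wu (1999) criticize tests of this kind. Our prices concern error probabilities and do not settle that objection.

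## 6 CONCLUSION

For a scalar Gaussian estimate with known variance, disconnectedness costs at most a factor of two in risk, and this factor is necessary. Changing the verified set is more expensive at small risk. Dividing the budget among refinements is asymptotically optimal for $o(L/\log L)$ stages, while unlimited refinement is cheaper than free selection by a factor of order $\log L$. The prices for vector parameters, and the exact adaptive prices at a given δ, remain open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A THE ENVELOPE AND THE FIXED-SET PRICE

We write $p_D(\theta)=\mathbb E_\theta D(Y)$ also for bounded signed functions $D$.

### A.1 THREE FACTS ABOUT THE COMPONENT TESTS

**The envelope.** Let $I=(\ell,u)$ be a component of $S$. The function $q_I$ decreases strictly with distance from the midpoint. Thus $q_I>\delta$ on $I$ and $q_I\le\delta$ elsewhere, so $1_{A_I}$ is valid at level δ for $S$.

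Fix $\theta\in I$. The ratios $\phi(y-\ell)/\phi(y-\theta)$ and $\phi(y-u)/\phi(y-\theta)$ are a decreasing and an increasing exponential in $y$. Some combination of them, with coefficients $c_1,c_2>0$, equals one at both ends of $A_I$. By convexity it is at most one on $A_I$ and exceeds one outside. For any rule $f$, it follows that

$$\int(1_{A_I}-f)(y)\,[\phi(y-\theta)-c_1\phi(y-\ell)-c_2\phi(y-u)]\,dy\ge0.$$

If $p_f(\ell),p_f(u)\le\delta$, this gives $p_f(\theta)\le q_I(\theta)$. Hence $\beta_S=q_I$ on $I$.

**Its size.** Center $I$ at zero, with halfwidth $a$ and $h=h(a)$. Then

$$e^{\theta^2/2}q_I(\theta)=\int_{-h}^h\phi(y)\cosh(\theta y)\,dy.$$

Comparing with $\theta=a$ gives, in any position of $I$,

$$\frac{\delta}{\cosh(ah)}\,e^{(\theta-\ell)(u-\theta)/2}\le q_I(\theta)\le\delta\,e^{(\theta-\ell)(u-\theta)/2},\qquad\theta\in I.\tag{8}$$

The function $h$ is increasing, and $\mathbb P_{z-1}\{0\le Y\le x\}\ge x\phi(z-1)$ for $0\le x\le z-1$. For $z\ge2$ this yields $h(z-1)\le\delta/\phi(z-1)\le e^{1/2-z}/z$. Consequently,

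$$\cosh(ah(a))=1+o(1)\quad\text{as }\delta\to0,\text{ uniformly for }a\le z-1.\tag{9}$$

**Their order.** Suppose $D\le0$ to the left of some $c$ and $D\ge0$ to its right. Then

$$\frac{p_D(\theta)}{\phi(c-\theta)}=\int D(y)\,e^{(c^2-y^2)/2}e^{\theta(y-c)}\,dy$$

is nondecreasing in θ. Therefore

$$p_D(\theta_0)\ge0\ \Longrightarrow\ p_D(\theta)\ge0\text{ for all }\theta\ge\theta_0.\tag{10}$$

Let $I$ lie to the left of a disjoint interval $I'$, with $A_I=[c,d]$ and $A_{I'}=[c',d']$. We claim that $d\le d'$. The function $D=1_{A_I}-1_{A_{I'}}$ has $p_D>0$ on $I$ and $p_D<0$ on $I'$. Suppose $d>d'$. If $c\le c'$, then $D\ge0$ everywhere, which is impossible. If $c>c'$, then $D\le0$ left of $d'$ and $D\ge0$ right of it, contradicting (10). This proves the claim. Reflection gives $c\le c'$.

### A.2 PROOF OF THEOREM 1: CONSTRUCTION

Number the components $I_1,\dots,I_K$ from left to right, and abbreviate $q_i=q_{I_i}$. Let $f_t$ be the indicator of (4), and put

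$$G_i(t)=\min_{\theta\in\bar I_i}\,[p_{f_t}(\theta)-q_i(\theta)].$$

Each $G_i$ is continuous on $[0,1]^K$, and $G_i(t)\ge0$ if $t_i=1$. By Brouwer's theorem there is a $t$ with

$$t_i=\min\{1,\max\{0,t_i-G_i(t)\}\}\quad\text{for all }i.$$

If $G_i(t)<0$, this equation forces $t_i=1$, a contradiction. Hence every $G_i(t)\ge0$, and $f=f_t$ matches $S$. If $G_i(t)>0$, the equation forces $t_i=0$. So each index with $t_i>0$, which we call *active*, has a point $\theta_i\in\bar I_i$ where $p_f(\theta_i)=q_i(\theta_i)$.

Fix $\theta\notin S$. Let $f^-$ be the indicator of the union of the intervals in (4) whose components lie left of θ. Define $f^+$ likewise on the right, so that $f\le f^-+f^+$.

If $f^-\ne0$, let $i$ be the last active index left of θ, and set $D=1_{A_{I_i}}-f^-$. This function is nonpositive left of $A_{I_i}$ and nonnegative on it. It vanishes to the right of $A_{I_i}$ by the ordering in A.1. Since $f^-\le f$, we have $p_D(\theta_i)\ge0$. As $\theta\ge\theta_i$, (10) gives

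$$p_{f^-}(\theta)\le q_i(\theta)\le\delta.$$

By reflection $p_{f^+}(\theta)\le\delta$. Thus $p_f(\theta)\le2\delta$.

### A.3 PROOF OF THEOREM 1: SHARPNESS

Suppose $f_n$ matches $(-n,0)\cup(0,n)$ and is valid at level α, for every $n$. Take a subsequential weak-* limit $f$ in $L^\infty$. It is a rule with $p_f(0)\le\alpha$.

The left endpoint of $A_{(0,n)}$ tends to $z$, and its right endpoint tends to infinity. Hence

$$p_{1-f}(\theta)\le\bar\Phi(\theta-z),\qquad\theta>0.$$

If $f<1$ on a subset of some $[z+\epsilon,M]$ with positive measure, then $p_{1-f}(\theta)\ge c\,\phi(\theta-z-\epsilon)$ for some $c>0$ and all $\theta\ge M$. This contradicts the display as $\theta\to\infty$. So $f=1$ almost everywhere on $(z,\infty)$, and likewise on $(-\infty,-z)$. Therefore $\alpha\ge2\delta$. ∎

### A.4 CLOSED COMPONENTS

Replacing closed components with positive gaps by their interiors changes neither validity nor the envelope, because power functions are continuous. Our upper bounds therefore apply to such sets.

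Each lower bound uses finitely many open sets at a time. Shrink their components by $\eta$ at both ends, close them, and take weak-* limits of the corresponding rules as $\eta\to0$. Validity, matching and the order of the rules pass to the limit. So does (3), since the limit of the maxima dominates every limiting rule. The lower bounds therefore apply as well.

## B SHARED CONFIDENCE INTERVALS

### B.1 RULES BASED ON DISTANCE TO THE UNSAFE SET

For nondecreasing $g:[0,\infty)\to[0,1]$, define $f_S^g(y)=g(\operatorname{dist}(y,S^c))$. If $\theta\notin S$, then $f_S^g(y)\le g(|y-\theta|)$. These rules therefore satisfy (3) at level $\mathbb E_0g(|Y|)$.

Assume $z\ge1$, and let $w:[0,z]\to[0,z]$ be nondecreasing. Put $g=\delta w/\phi$ on $[0,z)$ and $g=1$ on $[z,\infty)$. Since $\delta\le\phi(z)/z$, this $g$ is nondecreasing and at most one. Moreover,

$$\mathbb E_0g(|Y|)=2\delta\Big(1+\int_0^zw\Big).\tag{11}$$

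Write $W(c)=\int_0^cw(c-t)e^{-ct}\,dt$.

**Lemma 4.** *The rule $f_S^g$ has power at least $q_I$ on a component $I$ of halfwidth $a$ in either of these cases:*

1. *$a\le z$ and $W(a)+\sqrt{2\pi}\,w(0)e^{-a^2/2}\bar\Phi(a)\ge1/2$;*
2. *$a>z$ and $W(z)\ge1/2$.*

*Proof.* Center $I$ at zero and write $h=h(a)$. We have $f_S^g\ge G$, where $G(y)=g((a-|y|)_+)$. The even function $D=G-1_{[-h,h]}$ is nonpositive for $|y|\le h$ and nonnegative elsewhere. Thus

$$e^{\theta^2/2}p_D(\theta)=\int D(y)\phi(y)\cosh(\theta y)\,dy\ge\cosh(\theta h)\,p_D(0).$$

It suffices to show $\int_0^\infty G\phi\ge\int_0^h\phi$. We use $\phi(y)/\phi(a-y)=e^{a^2/2-ay}$.

In the first case,

$$\int_0^\infty G\phi=\delta e^{a^2/2}W(a)+\delta\sqrt{2\pi}\,w(0)\bar\Phi(a)\ge\tfrac12\delta e^{a^2/2}.$$

By (8) at the midpoint, the last quantity is at least $\int_0^h\phi$.

In the second case put $b=a-z$. Since $G=1$ on $[0,b]$, we may assume $h>b$ and compare the integrals beyond $b$. Rescaling $t$ and using the monotonicity of $w$,

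$$\int_b^aG\phi=\delta e^{a^2/2-ab}\int_0^zw(z-t)e^{-at}\,dt\ge\delta e^{a^2/2-ab}\,\frac za\,W(z).$$

On the other hand,

$$2e^{-a^2/2}\cosh(ab)\int_b^h\phi\le\mathbb P_a\{b<|Y|\le h\}=\bar\Phi(z+2b)\le\delta e^{-2ab}.$$

Hence $\int_b^h\phi\le\delta e^{a^2/2-ab}/(1+e^{2ab})$. Finally $1+e^{2ab}\ge2(1+ab)\ge2a/z$, because $az\ge1$. ∎

### B.2 PROOF OF THEOREM 2: UPPER BOUND

Take $w(x)=(1+x)/2$. Then $g=g_1$, and $f^{g_1}_S$ is the rule in the theorem. Equation (11) gives the stated level. Direct integration gives

$$2W(c)=1+(1-e^{-c^2})\frac{c-1}{c^2}.$$

This is at least one for $c\ge1$, and at least $c$ for $0<c<1$. In the latter range,

$$\sqrt{2\pi}\,e^{-c^2/2}\bar\Phi(c)\ge(1-c^2/2)(5/4-c)\ge1-c,$$

since $c^2(5/4-c)\le1/2$. Lemma 4 therefore applies to every halfwidth.

Appendix C needs two cheaper variants.

*Narrow components.* For $1\le b<z$, the function $g_1(\min\{x,b\})$ gives the same $G$ as $g_1$ when $a\le b$. It therefore reaches the envelope on those components. Using $\bar\Phi(b)\le\phi(b)/b$, its level is at most $\delta(b^2/2+b+2)$.

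*Wide components.* For $z\ge4$, let $g_2$ correspond to $w(x)=x\,1\{x\ge z-2\}$. For $z-1\le c\le z$,

$$W(c)\ge(1-1/c)(1-e^{-c})>1/2.$$

Thus $g_2$ reaches the envelope on components with $a\ge z-1$. Its level is at most $2\delta(1+2z)$.

### B.3 PROOF OF THEOREM 2: LOWER BOUND

Suppose the selection contract is met at level α, with δ small. Fix $\eta>0$ and an integer $N$. Consider the intervals $I=(m-a,m+a)$ with

$$m\in\{\eta,2\eta,\dots,N\eta\},\qquad a\in\mathcal A=\eta\mathbb Z\cap[\sqrt z,z-1].$$

They have at most $N+2z/\eta$ distinct endpoints. For an endpoint ξ, let $F_\xi$ be the maximum of $f_I$ over those intervals with ξ as an endpoint. By (3), $p_{F_\xi}(\xi)\le\alpha$.

Apply (8) and (9) at the midpoint $m$, and split the power integral at $y=m$. Since $e^{-a^2/2}\phi(x-a)=\phi(x)e^{-a(a-x)}$, we get

$$(1-o(1))\delta\le\int_{-\infty}^a\big[F_{m-a}(m-a+x)+F_{m+a}(m+a-x)\big]\phi(x)e^{-a(a-x)}\,dx.$$

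Multiply by $\omega_a=1-e^{-\eta a}$ and sum over $m$ and $a$:

$$(1-o(1))\,\delta N\sum_{a\in\mathcal A}\omega_a\le\sum_\xi\int F_\xi(\xi+x)\phi(x)\,[k(x)+k(-x)]\,dx,\tag{12}$$

where

$$k(x)=\sum_{a\in\mathcal A,\;a\ge x}\omega_ae^{-a(a-x)}.$$

Put $V(a)=a(a-x)$. For $a\ge x$ we have $V(a+\eta)-V(a)\ge\eta a$, and so

$$\omega_ae^{-V(a)}\le e^{-V(a)}-e^{-V(a+\eta)}.$$

Telescoping gives $k\le1$ everywhere, and $k(x)\le e^{-z}$ for $x\le0$. The right side of (12) is thus at most $(N+2z/\eta)(1+e^{-z})\alpha$.

The $o(1)$ term does not depend on $N$ or η. Let $N\to\infty$ and then $\eta\to0$. Since $\sum\omega_a\to((z-1)^2-z)/2\sim L$, we obtain $\alpha\ge(1-o(1))\delta L$. ∎

## C REFINEMENT PROTOCOLS

Put $\lambda=\log L$ and $\rho=2L/(J\lambda)$. Throughout, δ is sufficiently small. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $J$ and in the sets.

### C.1 THE FUNCTION ψ

The maximum defining $\psi(x)$ is attained at $\tau(x)=\log(1+x)/x<1$. Differentiating gives $\psi'(x)=\tau(x)e^{-(1+x)\tau(x)}$. Here $\tau(x)$ decreases and $(1+x)\tau(x)$ increases, so ψ is increasing and concave. With $\psi(0)=0$ and $\psi'(0)=1/e$, this implies

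$$\psi(x)\le x/e,\qquad\psi(cx)\le c\,\psi(x)\quad(c\ge1).$$

In particular, a relative error $o(1)$ in the argument causes a relative error $o(1)$ in the value. For $J=\infty$, we read $J\psi(x/J)$ as its limit $x/e$.

### C.2 PROOF OF THEOREM 3: LOWER BOUND

Let $J$ be finite, and suppose the contract is met at level α. The claimed price is at most $4L/(e\lambda)$, so we may assume $\alpha\le L\delta$. Set

$$T=\lambda+\log\lambda,\qquad\Delta=\frac{(z-1)^2-T^2}J,\qquad a_j=\sqrt{T^2+j\Delta},$$

and reveal the sets $S_j=(-2a_j,0)\cup(0,2a_j)$. Define

$$\rho'=\frac\Delta T\Big(1-\frac1{2T}\Big),\qquad\tau=\tau(\rho'),\qquad t=\frac\tau T,\qquad v_j(y)=2a_j(y-a_j).$$

Then $\rho'=(1+o(1))\rho$ and $0<t<1$.

**Each stage needs acceptance.** We have

$$\phi(y-2a_jt)=\phi(y)\,e^{tv_j(y)}\,e^{2a_j^2t(1-t)}.$$

Matching at $2a_jt$, together with (8) and (9), gives the first inequality below. Validity at $2a_j$ gives the second:

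$$\int f_j\phi\,e^{tv_j}\ge(1-o(1))\delta,\qquad\int f_j\phi\,e^{v_j}\le\alpha.$$

The region $v_j>T$ therefore contributes at most $\alpha e^{-(1-t)T}\le e\delta/\lambda$ to the first integral. Using $f_j\le f_J$ and summing over $j$,

$$(1-o(1))J\delta\le\int f_J\,\phi\,k,\qquad k(y)=\sum_{j=1}^Je^{tv_j(y)}1\{v_j(y)\le T\}.\tag{13}$$

**The stages can share only a limited amount.** If $v_j(y)\le T$, then $y\le a_j+1/2$. Hence

$$v_j(y)-v_{j+1}(y)=2(a_{j+1}-a_j)(a_{j+1}+a_j-y)\ge\Delta\Big(1-\frac1{2T}\Big)=T\rho'.$$

Summing a geometric series gives

$$k(y)\le\frac{e^\tau}{1-e^{-\tau\rho'}}=\frac1{\psi(\rho')}.$$

For $y\le0$ we have $v_1(y)\le-2a_1^2$. Also $ta_1^2\ge\tau(T+\rho')\ge\log(1+T)$, as one sees by treating $\rho'\ge T$ and $\rho'<T$ separately. The same series then gives $k(y)\le(1+T)^{-2}/\psi(\rho')$ for $y\le0$.

The negative components give (13) with $k(-y)$ in place of $k(y)$. Add the two inequalities and use $p_{f_J}(0)\le\alpha$:

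$$(1-o(1))\,2J\delta\le\frac{1+(1+T)^{-2}}{\psi(\rho')}\,\alpha.$$

This is the lower bound in (7). Since it is uniform in $J$ and $C_\infty\ge C_J$, it also gives the lower bound for $C_\infty$.

### C.3 PROOF OF THEOREM 3: AN ONLINE RULE

In the rest of the proof, set

$$T=\lambda-5\log\lambda,\qquad a_0=z/\lambda,\qquad\mu=1/(z\lambda),\qquad\kappa=e^{2z\mu}=1+o(1).$$

**Baseline.** Let $g(x)=\max\{g_1(\min\{x,2a_0\}),\,g_2(x)\}$. The rules $f^g_{S_j}$ increase with $j$. By B.2, they reach the envelope on components with halfwidth at most $2a_0$ or at least $z-1$. Their level is $O(\delta L/\lambda^2)$.

**Cores.** For each remaining component, its *core* is the largest open subinterval with endpoints in $\mu\mathbb Z$. A core has halfwidth in $(a_0,z-1)$. Record each core when it first appears.

Cores recorded at the same stage are disjoint. An earlier core is either contained in a later one or disjoint from it. Thus any two cores are nested or disjoint. A nested family has at most $\min\{J,2z/\mu\}$ members.

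**Anchors.** Give the endpoints of a new core $(\ell,u)$ two roles. If $u$ is not the right endpoint of an earlier core, call $\ell$ the *anchor* and $u$ *free*. Otherwise call $u$ the anchor and $\ell$ free.

Each grid point is a free right endpoint at most once. We claim it is a free left endpoint at most λ times. Suppose $\ell$ is free for $(\ell,u_1),\dots,(\ell,u_n)$, with $u_1<\dots<u_n$. For $i\ge2$, the rule supplies an earlier core $(\ell',u_i)$, necessarily with $\ell'>\ell$. This core neither contains $(\ell,u_{i-1})$ nor lies in it. They are therefore disjoint, and $u_i-u_{i-1}\ge2a_0$. Since also $u_1-\ell\ge2a_0$ and $u_n-\ell\le2z$, we get $n\le z/a_0=\lambda$.

**Added acceptance.** The *predecessor* of a core is the latest earlier core with the same anchor on the same side, if one exists. Give a core of halfwidth $a$ the weight

$$r=\begin{cases}1,&\text{if it has no predecessor},\\ \psi\big(2a(a-a')/T\big),&\text{if its predecessor has halfwidth }a'.\end{cases}$$

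Let $x$ be the coordinate measured from the anchor into the core. Put $x_*=a+T/(2a)$, and attach to the core the function

$$B=\frac{\kappa\,\delta\,r}{\mu\,\phi(x)}\,1\{x_*\le x\le x_*+\mu\}.\tag{14}$$

Its support lies within $1/2$ of the core's midpoint, because $T/a_0\to0$. At stage $j$, use

$$f_j=\max\Big\{f^g_{S_j},\ \sum_{\text{cores recorded by stage }j}B\Big\}.$$

On the support of $B$ we have $0<x\le z-1/2$, so $B\le\kappa\lambda e^{1/8-z/2}$. At most $2z/\mu$ cores contain any given point, so the sum is below one. The $f_j$ are therefore rules. They increase with $j$ and use only the sets revealed so far.

### C.4 THE ONLINE RULE MATCHES EVERY STAGE

Consider a component $I$ not handled by the baseline. Translate and, if necessary, reflect so that its core is $(0,2a)$ with anchor $0$. Then $I\subseteq(-\mu,2a+\mu)$, and (8) gives

$$q_I(\theta)\le\delta\exp\{\theta a-\theta^2/2+z\mu\},\qquad\theta\in I.\tag{15}$$

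List the core and its chain of predecessors, with halfwidths $a_1<\dots<a_n=a$, weights $r_i$, positions $x_i=a_i+T/(2a_i)$ and functions $B_i$. For $\theta\ge0$, (14) gives

$$p_{B_i}(\theta)\ge\kappa\delta\,r_i\,e^{\theta x_i-\theta^2/2}.$$

For $i\ge2$, insert $\tau=\theta T/(2a_i)$ in (6) to obtain

$$r_ie^{\theta x_i}\ge e^{\theta a_i}-e^{\theta a_{i-1}}.$$

Also $r_1e^{\theta x_1}\ge e^{\theta a_1}$. The sum telescopes, so

$$\sum_ip_{B_i}(\theta)\ge\kappa\delta\,e^{\theta a-\theta^2/2},$$

which exceeds the bound in (15).

For $-\mu<\theta<0$, the first function alone gives $p_{B_1}(\theta)\ge\kappa\delta e^{-z\mu}=\delta e^{z\mu}$. This is again at least the bound in (15).

### C.5 THE RISK OF THE ONLINE RULE

Fix $\theta\notin S_j$. Every core recorded by stage $j$ lies on one side of θ. Consider those on the right, and write $\ell\ge\theta$ for their left endpoints. Each $B$ is supported at least $a_0/2$ to the right of its $\ell$. Therefore

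$$p_B(\theta)\le e^{-(\ell-\theta)a_0/2}p_B(\ell),\qquad\sum_{\ell\in\mu\mathbb Z,\ \ell\ge\theta}e^{-(\ell-\theta)a_0/2}\le1+2\lambda^2.\tag{16}$$

If $\ell$ is the anchor, then $p_B(\ell)=\kappa\delta r$. If $\ell$ is free, then

$$\phi(2a-x)/\phi(x)=e^{2a(x-a)}\le\kappa e^T$$

on the support, so $p_B(\ell)\le\kappa^2\delta e^T$. Divide the cores into four classes.

1. *The endpoint $\ell$ is free.* There are at most λ such cores for each $\ell$. By (16), they contribute $O(\delta e^T\lambda^3)=O(\delta L/\lambda^2)$.

2. *It is the anchor, and there is no predecessor.* There is at most one such core for each $\ell$. They contribute $O(\delta\lambda^2)$.

3. *It is the anchor, there is a predecessor, and $\ell>\theta+1$.* They contribute $O(\delta z\mu^{-1}\lambda^2e^{-a_0/2})=o(\delta)$.

4. *It is the anchor, there is a predecessor, and $\ell\le\theta+1$.* This class gives the main term.

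All cores with left endpoint in $[\theta,\theta+1]$ contain $\theta+2$. They are thus nested, and there are at most $J$ of them. Those with a common left endpoint are consecutive in the nesting order. Hence the halfwidth ranges $(a',a)$ of the fourth class are disjoint, and

$$\sum(a^2-a'^2)\le z^2.$$

Each weight in this class satisfies

$$r\le(1+o(1))\,\psi\big((a^2-a'^2)/T\big).$$

Indeed, if $a-a'\le1$, the two arguments of ψ have ratio $2a/(a+a')=1+o(1)$. If $a-a'>1$, the displayed argument exceeds $2a_0/T\to\infty$, so its ψ-value is $1-o(1)$, while $r\le1$.

By concavity, the fourth class contributes at most

$$(1+o(1))\,\delta J\,\psi\Big(\frac{z^2}{JT}\Big)=(1+o(1))\,\delta J\psi(\rho).$$

The same estimates hold for cores left of θ, since the bound λ on free endpoints holds on either side. Adding the baseline,

$$C_J(\delta)\le(1+o(1))\,2J\psi(\rho)+O(L/\lambda^2).\tag{17}$$

For $J=\infty$ this is the required upper bound. For finite $J$ with $\rho\le\sqrt\lambda$, concavity gives

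$$2J\psi(\rho)=\frac{4L}\lambda\cdot\frac{\psi(\rho)}\rho\ge\frac{4L\,\psi(\sqrt\lambda)}{\lambda^{3/2}},$$

which absorbs the remainder in (17). If $\rho>\sqrt\lambda$, then $\psi(\rho)=1-o(1)$, and the bound $C_J\le2J$ from Theorem 1 suffices. This proves (7).

Finally, $\psi(\rho)\to1$ exactly when $\rho\to\infty$, that is, when $J=o(L/\log L)$. ∎
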